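# A conditioning approach to the consistency of scale-based effective dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract:**
Wang and Marron (2008) measure the dimension of a data set at scale $s$ by an average of angles, $T_k(s)$. Their main theorem states that, for fixed $s$ and $k$, this statistic converges in probability to a population value $D_k(s)$. We give a short, self-contained proof in which one conditioning controls both the bias and the variance. It gives convergence in mean square for independent observations with a continuous density, where the original assumes two continuous derivatives. The only other requirement is that the conditional distributions defining $D_k(s)$ exist, which holds at every scale if the density is positive. An example shows that this requirement cannot simply be omitted, even for a smooth density of full support.

## 1. Introduction

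Noisy data near a surface look full-dimensional through a small window and low-dimensional through a larger one. Wang and Marron (2008) turned this observation into a statistic. Around each observation they draw a sphere of radius $s$, select the $k+1$ observations closest to it, and measure the angle between the last selected direction and the span of the first $k$. The rescaled average of these angles is $T_k(s)$. Its population counterpart $D_k(s)$ is a component of their *Vector Dimensionality*, and their Theorem 3.4 states that $T_k(s)\to D_k(s)$ in probability.

In this paper we prove that theorem by a single conditioning. Fix one observation as a center, and reveal everything except the directions of the points it selects. These directions remain independent, so the conditional mean of the angle is explicit. With high probability, the angle at a second center can be computed from what has been revealed. The two angles are therefore almost uncorrelated. We assume a continuous density for which $D_k(s)$ is defined.

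Related work falls into two groups. The first studies the observations closest to one fixed target. Their convergence to the target goes back to Cover and Hart (1967). The conditional independence that we use is the basic property of induced order statistics; see Bhattacharya (1974) and, for nearest neighbors, Kaufmann and Reiss (1992). Canay and Kamat (2018) found the limit law of a fixed number of observations closest to a cutoff; see also Bugni, Canay and Kim (2026). Díaz, Quiroz and Velasco (2019) used a similar conditioning to estimate dimension from the angles at a single point. Our Lemma 3.2 is an instance of these known ideas.

The second group studies averages over all centers. Penrose and Yukich (2003, 2013) proved general laws of large numbers by coupling with Poisson processes, and Ong, Bobrowski, Reinert and Skraba (2026) give a recent application to dimension estimation. We share with this work the standard reduction of a second moment to two centers. However, those laws concern summands determined by a shrinking neighborhood of the center, whereas the points used by $T_k(s)$ stay at distance about $s$. The usual geometric bound on the number of centers with a common nearest neighbor also fails, because arbitrarily many spheres can pass through one point. Lemma 3.3 takes its place.

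Section 1.1 compares our argument with the original one, and Section 2 defines the statistic. Section 3 defines its limit and contains the whole proof. Section 4 examines the assumptions through examples and is not needed for the proof. Section 5 concludes.

### *1.1. The original argument*

Wang and Marron reach their theorem through three results. The selected points approach the sphere (their Lemma 3.1), the mean of $T_k(s)$ converges (their Theorem 3.2), and its variance tends to zero for a twice continuously differentiable density (their Lemma 3.3). The proofs are deferred to their reference [27], evidently Wang's dissertation. We have not been able to consult it and know of no other proof, so our comparison is with the published scheme and hypotheses.

We assume none of these three results. The conditional expectation that identifies the limit also disposes of the covariance, with the help of one union bound. We never differentiate the density or compute the joint distribution of two sets of selected points. No Poisson approximation or concentration inequality is used.

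## 2. Scale space approach

Let $X_1,X_2,\ldots$ be independent observations from a distribution $\mathbf P$ on $\mathbb R^d$ with density $f$. Fix a scale $s>0$ and an integer $1\le k\le d-1$. The distance from $y$ to the sphere of radius $s$ about $x$ is

$$\Delta(x,y)=\bigl|\,\|x-y\|-s\,\bigr| .$$

This function is symmetric: $y$ is close to the sphere about $x$ exactly when $x$ is close to the sphere about $y$.

### *2.1. Dimension test statistic*

In a sample of size $n\ge k+2$, we say that $X_i$ *selects* the $k+1$ other observations with the smallest values of $\Delta(X_i,\cdot)$, listed in increasing order of that value. Ties have probability zero. Let $I_i$ be the set of selected indices, and put

$$\delta_i=\max_{j\in I_i}\Delta(X_i,X_j).$$

For unit vectors $u_1,\ldots,u_{k+1}$, let $h(u_1,\ldots,u_{k+1})\in[0,\pi/2]$ be the angle between $u_{k+1}$ and the span of $u_1,\ldots,u_k$. Let $\theta_i$ be the value of $h$ at the directions from $X_i$ to the points it selects. The dependence of $I_i$, $\delta_i$ and $\theta_i$ on $n$ is suppressed. The statistic of Wang and Marron is

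$$T_k(s)=k+\frac1{a_k}\cdot\frac1n\sum_{i=1}^n\theta_i. \tag{1}$$

Here $a_k>0$ is a calibration constant whose value plays no role below.

## 3. Effective dimensionality

We first write out the population quantity, and then prove that (1) converges to it.

### *3.1. Definition of Vector Dimensionality*

Suppose that $f$ is continuous, and let $\sigma$ be surface measure on the unit sphere. In polar coordinates about $x$, an observation has density $r^{d-1}f(x+ru)$ with respect to $dr\,\sigma(du)$. The conditional distribution of its direction, given radius $r$, is therefore

$$Q_{x,r}(du)=\frac{f(x+ru)\,\sigma(du)}{g(x,r)},\qquad g(x,r)=\int f(x+ru)\,\sigma(du),$$

provided that $g(x,r)>0$. Independent directions drawn at radii $r_1,\ldots,r_{k+1}$ have mean angle

$$\Psi_x(r_1,\ldots,r_{k+1})=\frac{\displaystyle\int h(u_1,\ldots,u_{k+1})\prod_{l=1}^{k+1}f(x+r_lu_l)\,\sigma(du_l)}{\displaystyle\prod_{l=1}^{k+1}g(x,r_l)} . \tag{2}$$

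Write $\psi(x)=\Psi_x(s,\ldots,s)$. In the notation of Wang and Marron, $Q_{x,s}$ is $\mathbf P_x(\cdot\mid\rho=s)$ and $\psi(x)$ is $\psi_x^k(s)$.

**Definition 3.1** (Wang and Marron). The $k$th component of the Vector Dimensionality is

$$D_k(s)=k+\frac1{a_k}\int\psi(x)\,d\mathbf P(x).$$

The definition presupposes that the conditional distributions $Q_{x,s}$ exist, that is,

$$g(x,s)>0\quad\text{for }\mathbf P\text{-almost every }x. \tag{3}$$

This is what we mean by saying that $D_k(s)$ *is defined*. It asks only that $f$ not vanish identically on the sphere about a typical point. Wang and Marron leave (3) implicit, and we return to it in Example 3.

### *3.2. Consistency of the statistic* $T_k(s)$

For $j\ge2$, write $X_j=X_1+R_jU_j$ with $R_j>0$ and $\|U_j\|=1$. The radii determine $I_1$. Let $\mathcal G_n$ be the $\sigma$-field generated by

$$X_1,\qquad R_2,\ldots,R_n,\qquad (U_j:\ 2\le j\le n,\ j\notin I_1).$$

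Thus $\mathcal G_n$ reveals the whole sample apart from the directions selected by $X_1$. The first lemma says that this information leaves the mean of $\theta_1$ close to $\psi(X_1)$.

**Lemma 3.2.** *Suppose that $f$ is continuous and $g(x,s)>0$. Given $X_1=x$, with probability one,*

$$\delta_1\to0\qquad\text{and}\qquad E(\theta_1\mid\mathcal G_n)\to\psi(x)\qquad\text{as }n\to\infty .$$

*Proof.* Given $X_1=x$, the pairs $(R_j,U_j)$ are independent and identically distributed. The density $r^{d-1}g(x,r)$ of $R_j$ is continuous and positive at $s$. Almost surely, then, every neighborhood of $s$ contains infinitely many of the $R_j$, and so $\delta_1\to0$.

Given also $R_2,\ldots,R_n$, the directions $U_j$ are independent with distributions $Q_{x,R_j}$, and the ordered list $j_1,\ldots,j_{k+1}$ of selected indices is fixed. Revealing the other directions does not change the distribution of the selected ones. Hence

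$$E(\theta_1\mid\mathcal G_n)=\Psi_x(R_{j_1},\ldots,R_{j_{k+1}}).$$

The numerator and denominator of (2) are continuous in the radii, by bounded convergence, and the denominator is positive at $(s,\ldots,s)$. Since $|R_{j_l}-s|\le\delta_1\to0$, the right side tends to $\psi(x)$. ∎

The second lemma says that another center rarely needs the hidden points.

**Lemma 3.3.** *Suppose that $f$ is continuous and (3) holds. Let $B_n$ be the event that $I_1$ meets $I_2\cup\{2\}$. Then $\Pr(B_n)\to0$.*

*Proof.* Put $\omega(\epsilon)=\sup_z\mathbf P\{y:\Delta(y,z)\le\epsilon\}$. The set in braces is a shell about $z$, whose volume does not depend on $z$ and tends to zero with $\epsilon$. As $f$ is integrable, $\omega(\epsilon)\to0$.

Let $Z_1,\ldots,Z_{k+1}$ be the points that $X_1$ would select from $X_3,\ldots,X_n$. They are independent of $X_2$, so $\Pr(\Delta(X_2,Z_l)\le\epsilon)\le\omega(\epsilon)$. They are also the points that $X_1$ actually selects, unless $2\in I_1$, which by symmetry has probability $(k+1)/(n-1)$. Finally, if $X_2$ selects $Z_l$, then $\Delta(X_2,Z_l)\le\delta_2$. Therefore

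$$\Pr(B_n)\le\frac{k+1}{n-1}+\Pr(\delta_2>\epsilon)+(k+1)\,\omega(\epsilon).$$

Since $\delta_2$ has the distribution of $\delta_1$, the middle term tends to zero by Lemma 3.2. Let $n\to\infty$ and then $\epsilon\to0$. ∎

**Theorem 3.4.** *Let $X_1,X_2,\ldots$ be independent with a common continuous density on $\mathbb R^d$. Fix $1\le k\le d-1$ and any scale $s>0$ at which $D_k(s)$ is defined, in the sense of (3). Then*

$$E\bigl(T_k(s)-D_k(s)\bigr)^2\to0\qquad\text{as }n\to\infty .$$

*In particular, $ET_k(s)\to D_k(s)$, $\operatorname{Var}T_k(s)\to0$, and $T_k(s)\to D_k(s)$ in probability.*

*Proof.* The variables $\psi(X_i)$ are bounded, independent and identically distributed, so their average tends to $\int\psi\,d\mathbf P$ in mean square. It remains to treat the average of $\xi_i=\theta_i-\psi(X_i)$. These variables are exchangeable and satisfy $|\xi_i|\le2$, so

$$E\Bigl(\frac1n\sum_{i=1}^n\xi_i\Bigr)^2\le\frac4n+|E(\xi_1\xi_2)|.$$

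For $n\ge2k+3$, let $\xi_2'$ be $\xi_2$ recomputed after deleting the observations indexed by $I_1$, with $\xi_2'=0$ if $2\in I_1$. Then $|\xi_2'|\le2$ and $\xi_2'$ is $\mathcal G_n$-measurable. Outside $B_n$, neither $X_2$ nor any point it selects is deleted, so $\xi_2'=\xi_2$. Consequently

$$|E(\xi_1\xi_2)|\le|E(\xi_1\xi_2')|+8\Pr(B_n)\le2\,E\bigl|E(\theta_1\mid\mathcal G_n)-\psi(X_1)\bigr|+8\Pr(B_n).$$

The first term tends to zero by Lemma 3.2 and bounded convergence, and the second by Lemma 3.3. ∎

## 4. Examples

Example 1 is the model for which the statistic was designed. Examples 2 and 3 show what can happen without a density and without (3), respectively.

### *4.1. Data near and on manifolds*

**Example 1: A manifold with noise**

Let an observation be $W+N$, where $W$ has any distribution and $N$ is independent Gaussian noise with nonsingular covariance. The density is continuous and positive, so Theorem 3.4 applies for every $s>0$ and $1\le k\le d-1$. This covers the noisy circles and the noisy Swiss roll of Wang and Marron.

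**Example 2: A circle and its axis**

Take $d=3$, $k=1$ and $s=3$. Let $\mathbf P$ be the equal mixture of the uniform distribution on the horizontal unit circle and the standard normal distribution on the vertical axis. Break ties by index.

For large $n$, all observations on the circle select the same two points of the axis, namely those whose heights $t$ make $|\sqrt{1+t^2}-3|$ smallest. The two heights tend to $\sqrt8$ in absolute value and have independent symmetric signs. The common angle therefore converges in distribution to a variable equal to $0$ or $\alpha=\arccos(7/9)$, each with probability $1/2$. An observation on the axis, at a height other than $\pm\sqrt8$, eventually selects two points of the axis and has angle $0$.

Hence the average angle has a random limit in distribution, equally likely to be $0$ or $\alpha/2$. Sharing of selected points, which Lemma 3.3 controls, can thus destroy consistency.

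### *4.2. Existence of the population value*

**Example 3: A smooth density with no limit**

Wang and Marron infer from continuity of $f$ that every shell has positive probability. That inference fails for densities of bounded support, so the property has to be read as an assumption. One may ask whether this assumption and smoothness would suffice without (3), under some other definition of $D_k(s)$. They would not.

**Proposition 4.1.** *There is a $C^\infty$ density on $\mathbb R^2$, giving positive probability to every nonempty open set, for which $ET_1(1)$ does not converge. Being bounded, $T_1(1)$ then has no limit in probability.*

*Proof.* We add ever smaller groups of narrow bumps, which alternately produce large and small angles. Take $k=s=1$, $\eta=0.01$, and a dense sequence $q_1,q_2,\ldots$ in the plane. For compact $K$, write $\Delta(x,K)=\min_{y\in K}\Delta(x,y)$.

Let $\nu_0$ be the standard normal distribution, for which $\psi(0)=\pi/4$. Let $\nu_1$ be an isotropic normal distribution centered at $(1,0)$, with variance so small that $\psi(0)<0.1$. By continuity of (2) in $x$, there is a closed disc $K_0$ about the origin, of radius less than $1/2$, on which $\psi>0.7$ for $\nu_0$ and $\psi<0.1$ for $\nu_1$. Let $X$ have a smooth density $f_0$ supported in $K_0$. Note that $\Delta(X,K_0)>0$.

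For $j\ge1$ we construct smooth densities $f_j$, with compact supports $K_j$, such that

$$f_j(q_j)>0,\qquad \Pr\bigl(\Delta(X,K_j)=0\bigr)<2^{-j}\eta. \tag{4}$$

At step $j$, put $K=K_0\cup\cdots\cup K_{j-1}$, so that $\Pr(\Delta(X,K)>0)>1-\eta$. Let $\nu=\nu_0$ for even $j$ and $\nu=\nu_1$ for odd $j$. Let $X$ select two of $\ell$ independent points drawn from $\nu$, and let $\theta$ and $\delta$ be the resulting angle and distance, as in Section 2.1. Apply Lemma 3.2 to $\nu$ at each $x\in K_0$ and integrate against $f_0$. This gives an integer $L_j\ge200$ such that, for $L_j\le\ell\le3L_j$,

$$\Pr\bigl(\delta<\Delta(X,K)\bigr)>1-\eta,\qquad E\theta>0.7\ \ (j\text{ even}),\qquad E\theta<0.1\ \ (j\text{ odd}). \tag{5}$$

The event in (5) is open, and $\theta$ is bounded and almost everywhere continuous. These finitely many inequalities therefore remain true when $\nu$ is replaced by any distribution in some weakly open neighborhood of it. Choose in that neighborhood a finitely supported distribution with an atom at $q_j$. Let $f_j$ be obtained by spreading each atom into a smooth bump of radius $\epsilon$, positive at its center. For small $\epsilon$, (5) holds for samples from $f_j$. So does (4), because the unit circle about $X$ meets the bump at $z$ only if $\Delta(X,z)\le\epsilon$.

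Now choose integers $1=n_0<n_1<\cdots$ growing so fast that the weights $w_j=2L_j/n_j$ satisfy

$$w_j\max\bigl(n_{j-1},\|f_j\|_{C^j}\bigr)\le2^{-j}\eta .$$

Then $f=(1-\sum_{j\ge1}w_j)f_0+\sum_{j\ge1}w_jf_j$ is a $C^\infty$ density that is positive at every $q_j$.

Draw $n_j+1$ observations from $f$, and label each by its mixture component. Each of the following statements fails with probability at most $\eta$, the last by Chebyshev's inequality:

- $X_1$ has label $0$;
- none of the other observations has a label above $j$;
- between $L_j$ and $3L_j$ of the other observations have label $j$.

Condition on labels with these three properties. The observations with labels below $j$ lie in $K$. By (5), with probability above $1-\eta$, the point $X_1$ selects the same pair as it would among the observations with label $j$ alone. Since angles lie in $[0,\pi/2]$, we obtain $E\theta_1>0.7-2\pi\eta>0.6$ for even $j$, and $E\theta_1<0.1+2\pi\eta<0.2$ for odd $j$. Thus $ET_1(1)=1+E\theta_1/a_1$ does not converge. ∎

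## 5. Summary and discussion

For a continuous density, $T_k(s)$ converges to $D_k(s)$ in mean square at every fixed scale where $D_k(s)$ is defined. The proof rests on two facts: selection depends only on the radii, and an independent center is unlikely to lie in a thin shell about a given point. In Section 3, the angle enters only as a bounded measurable function of the selected directions, and their number may be any fixed integer. The same proof therefore covers such statistics based on more points at each center, an extension suggested by Wang and Marron.

Two questions are not addressed here.

- The scale is fixed. Reading the whole curve $s\mapsto T_k(s)$, or choosing scales from the data, calls for a result that is uniform in $s$.
- We obtain no limit distribution, so the critical values of the associated tests must still be simulated.
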